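\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cnt}{\mathsf{count}}
\newcommand{\val}{\mathsf{value}}
\newcommand{\total}{\mathsf{total}}
\newcommand{\Go}{\mathsf{go}}
\newcommand{\Stop}{\mathsf{stop}}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand\paragraph[1]{\smallskip\noindent\textbf{#1.}}

\title{Monte Carlo Tree Search under Symbolic Advice:\\
a Short Convergence Proof and a Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
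\maketitle

\begin{abstract}
Busatto-Gaston, Chakraborty and Raskin state two guarantees for Monte Carlo
tree search (MCTS) under symbolic advice in a Markov decision process with
horizon $H$: the probability of recommending a suboptimal action tends to
zero, and the bias of the estimated value after $n$ iterations is
$O((\ln n)/n)$. We give a short proof of the first, for every positive
exploration constant, by a deterministic induction on the search tree.
The second is false: it fails on an example with six states, whatever the
constant. Our induction bounds the bias by a negative power of the
$(H-1)$-fold iterated logarithm of $n$, and for $H\ge2$ this is optimal up to
the exponent. The stated rate does hold when transitions are deterministic,
and it holds in general after a change of the exploration bonus.
\end{abstract}

\section{Introduction}

Monte Carlo tree search is used to choose an action in a Markov decision
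process (MDP) that is too large to be solved exactly. It samples paths from
the current state $s_0$ up to a horizon $H$, and steers each new sample with
the UCT rule of Kocsis and Szepesv\'ari~\cite{KS}. Busatto-Gaston, Chakraborty
and Raskin~\cite{BCR} supply the search with domain knowledge through logical
formulas, called \emph{symbolic advice}. One formula restricts the actions
that may be selected, and another restricts the simulations that evaluate new
nodes.

Their main theorem~\cite[Section~4.1]{BCR} concerns a selection advice that is
strongly enforceable and keeps an optimal strategy, together with any
simulation advice. Writing $V_n$ for the estimate at the root after $n$
iterations and $\Val^H_M(s_0)$ for the optimal value, it makes two claims:
\begin{itemize}
\item[(R)] the \emph{bias} $|\E[V_n]-\Val^H_M(s_0)|$ is $O((\ln n)/n)$;
\item[(F)] the \emph{failure probability}, that is, the probability that some
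root action with the highest estimate is suboptimal, tends to zero.
\end{itemize}
The argument in~\cite{BCR} views each node as a non-stationary bandit. It
imports five theorems on such bandits from~\cite{KS}, and carries tail
inequalities, the \emph{drift conditions}, from the leaves to the root.

\paragraph{Contributions}
We do not prove the theorem as stated, because \emph{claim} (R) \emph{is
false}. We prove (F) in full, and replace (R) by the rate that does hold.

Theorem~\ref{thm:advice} bounds the bias and the failure probability by
$O((\ln^{(H-1)}n)^{-c})$ for some $c>0$, where $\ln^{(0)}n=n$ and
$\ln^{(i+1)}n=\ln\ln^{(i)}n$. It also gives almost sure convergence, and (R)
for deterministic transitions. The proof uses no result on bandits and no
drift conditions. We ask only that the sampled transitions have about the
right frequencies, which is a statement about independent draws. Once this
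holds, convergence follows from two deterministic lemmas
(Lemmas~\ref{lm:explore} and~\ref{lm:main}). The exploration constant is any
positive number, and optimal actions need not be unique.

Theorem~\ref{thm:lower} gives a lower bound of the same form for every
$H\ge2$, which refutes (R). Finally, Theorem~\ref{thm:budget} in the appendix
obtains both (R) and (F), on all MDPs, for a modified bonus that depends on
the depth and on the number of iterations to be run.

\paragraph{Related works}
The gap in~\cite{KS} is known. Shah, Xie and Xu~\cite{SXX} located it in the
exponential tail inequality for the regret, which conflicts with the
polynomial tails found by Audibert, Munos and Szepesv\'ari~\cite{AMS}.
Finite-time guarantees have been obtained for polynomial bonuses, by
propagating polynomial concentration through the tree~\cite{ACT,SXX};
see~\cite{KI} for a recent account. Those results concern a different
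selection rule. Chang~\cite{Chang} calls the rate of~\cite{KS} erroneous on
the basis of~\cite{SXX}, but we are not aware of an earlier counterexample to
the rate itself.

The outline of our convergence proof is not new. Coquelin and Munos~\cite{CM}
and Chang~\cite{Chang} observe informally that UCT converges because it tries
every action infinitely often. Kova\v{r}\'ik and Lis\'y~\cite{KL} combine
guaranteed exploration with backward induction to prove almost sure
convergence for Hannan consistent selection rules. Lemma~\ref{lm:explore} is a
deterministic form of a bound stated in~\cite{KS}. What we add is a complete
and quantitative version of this outline for the logarithmic bonus. Drawing
the samples in advance and decomposing the regret into gaps are standard
devices~\cite{LS}, and the treatment of advice by pruning is that
of~\cite{BCR}.

Our counterexample adapts the chain of Coquelin and Munos~\cite{CM}, whose
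analysis was corrected by Orseau and Munos~\cite{OM}. Their chain is
deterministic, so its tower of exponentials only affects the constant in (R).
We place a coin at its end, which changes the dependence on $n$. The appendix
borrows from~\cite{CM} the idea of constants that grow exponentially towards
the root, and from~\cite{AMS,SA} the idea that a known budget improves
concentration.

\section{Preliminaries}

\subsection{Markov decision process}

An MDP $M=(S,A,P,R,R_T)$ has finite sets $S$ and $A$ of states and actions,
distributions $P(s,a)$ on $S$, rewards $R(s,a)$ and terminal rewards $R_T(s)$.
A path $s_0a_0s_1\dots s_m$ follows transitions of positive probability. Its
length is $m$ and its reward is $\sum_{i<m}R(s_i,a_i)+R_T(s_m)$. When $P$, $R$
or $R_T$ is applied to a path, it refers to the last state of that path.

Fix a state $s_0$ and a horizon $H\ge1$. As in~\cite{BCR}, rewards are
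normalised so that every path of length $0,\dots,H$ has its reward in $[0,1]$.
Let $\Val^H_M(s_0)$ be the largest expected reward of a strategy over $H$
steps from $s_0$, and let $\opt^H_M(s_0)$ be the set of first actions of the
strategies that attain it.

We work on a tree $T$ of paths, with root $s_0$ and $|T|$ nodes. A node of
length $H-h$ has \emph{height} $h$. Nodes of height $0$ are leaves, and the
others are inner nodes. An inner node $p$ has a nonempty set $A(p)\subseteq A$
of \emph{allowed} actions, and its children are all paths $p\cdot as$ with
$a\in A(p)$ and $P(p,a)(s)>0$. Without advice, $A(p)=A$. In a pair $(p,a)$,
the node is always inner and the action is always allowed.

Put $v(p)=R_T(p)$ at leaves, and at inner nodes
\[
q(p,a)=R(p,a)+\sum_s P(p,a)(s)\,v(p\cdot as),\qquad
v(p)=\max_{a\in A(p)}q(p,a).
\]
By backward induction~\cite[Chapter~4]{Put}, $v(p)$ is the best expected
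reward that allowed actions can collect from $p$ onwards. Both $v$ and $q$
take values in $[0,1]$. The \emph{gap} of a pair is $\Delta(p,a)=v(p)-q(p,a)$.
Let $\gamma$ be the smallest positive gap, with $\gamma=1$ if there is none,
and let $p_{\min}$ be the smallest positive transition probability.

\subsection{Sampling transitions}

We draw all transitions in advance. Each pair $(p,a)$ receives a sequence
$X_1(p,a),X_2(p,a),\dots$ of states with law $P(p,a)$, all draws being
independent. The $j$-th selection of $a$ at $p$ will use $X_j(p,a)$.

\begin{definition}[Typical draws]
For $\epsilon>0$ and an integer $k\ge1$, let $G(\epsilon,k)$ be the following
event: for every non-root node $p\cdot as$ and every $j\ge k$, the frequency
of $s$ among $X_1(p,a),\dots,X_j(p,a)$ differs from $P(p,a)(s)$ by at most
$\epsilon P(p,a)(s)$.
\end{definition}

Hoeffding's inequality~\cite{Hoe} states that a sum of $j$ independent
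variables, each confined to an interval of length $1$, deviates from its mean
by $x$ or more with probability at most $2e^{-2x^2/j}$. A union bound gives,
for fixed $\epsilon$,
\begin{equation}\label{eq:typical}
1-\Pr[G(\epsilon,k)]\le 2|T|\sum_{j\ge k}e^{-2\epsilon^2p_{\min}^2j}
=O\big(e^{-2\epsilon^2p_{\min}^2k}\big).
\end{equation}

\section{Monte Carlo tree search with simulation}\label{sec:mcts}

We recall the algorithm of~\cite{BCR}, with an exploration constant $C>0$.
For each node and each pair, it stores the number $\cnt$ of payoffs recorded
there, their sum $\total$ and their mean $\val$. A subscript $n$ refers to the
end of iteration $n$, and $V_n=\val_n(s_0)$. An iteration has three phases.

\paragraph{Selection phase}
Start at the root. At an inner node $p$ visited by an earlier iteration,
select an action $a\in A(p)$ with the largest \emph{index}
\[
\val(p,a)+C\sqrt{\frac{\ln\cnt(p)}{\cnt(p,a)}},
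\]
and move to the child given by the next draw of $(p,a)$. The second term is
the \emph{bonus}. An untried action has infinite index. Stop at a leaf or at a
node not visited before.

\paragraph{Simulation phase}
The final node $p$ returns a number $Y(p)$. At a leaf, $Y(p)=R_T(p)$. At an
inner node, $Y(p)\in[0,1]$ is the result of a simulation. Simulations and
tie-breaking are arbitrary, provided that they are independent of the draws
not yet used.

\paragraph{Backpropagation phase}
Each node and pair on the path records one payoff: the sum of the rewards $R$
from there to the final node, plus the returned number.

\smallskip
By the normalisation, a sum of rewards $R$ along a path lies in $[-1,1]$, so
all payoffs lie in $[-1,2]$. At a visited inner node we have
\begin{align}
\cnt(p)&=1+\sum_a\cnt(p,a),&
\total(p)&=Y(p)+\sum_a\total(p,a),\label{eq:node}\\
\cnt(p,a)&=\sum_s\cnt(p\cdot as),&
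\total(p,a)&=R(p,a)\,\cnt(p,a)+\sum_s\total(p\cdot as).\label{eq:pair}
\end{align}

\paragraph{Theoretical analysis}
Let $F_n$ be the event that an action maximising $\val_n(s_0,\cdot)$ has a
positive gap. Define the \emph{regret}
\[
L_n=\sum_{(p,a)}\Delta(p,a)\,\cnt_n(p,a),
\qquad\text{so that}\qquad 0\le L_n\le Hn.
\]
Constants may depend on $M$, $T$ and $C$, but not on the simulations.

\begin{theorem}\label{thm:mcts}
The following hold for every $C>0$.
\begin{enumerate}
\item For some $c>0$, both $|\E[V_n]-v(s_0)|$ and $\Pr[F_n]$ are
$O((\ln^{(H-1)}n)^{-c})$.
\item Almost surely, $V_n\to v(s_0)$, only finitely many $F_n$ occur, and
$L_n=O(\ln n)$ with a constant that depends on the run.
\item If all transitions are deterministic, then
$|\E[V_n]-v(s_0)|=O((\ln n)/n)$.
\end{enumerate}
\end{theorem}

We first show that the bonus forces every action to be tried. Put
$\beta=2+4|A|+\lceil e^{36/C^2}\rceil$.

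\begin{lemma}\label{lm:explore}
For every pair $(p,a)$ and integer $j\ge1$, if $\cnt(p)\ge\beta^j$ then
$\cnt(p,a)\ge j$.
\end{lemma}

\begin{proof}
Suppose that $\cnt(p,a)<j$. Call a past selection at $p$ \emph{late} if its
action had already been selected at least $4j$ times. At most $4j|A|$
selections are not late. At a late selection, made when $\cnt(p)$ was $t$, the
chosen action had an index at least that of $a$. Means differ by at most $3$,
so
\[
C\sqrt{\frac{\ln t}{j}}\le 3+C\sqrt{\frac{\ln t}{4j}},
\qquad\text{that is,}\qquad t\le e^{36j/C^2}.
\]
Different selections have different $t$. Hence
$\cnt(p)\le1+4j|A|+e^{36j/C^2}<\beta^j$.
\end{proof}

The next lemma is the core of the proof. At a node that has been visited often
enough, all children are estimated accurately, so bad actions are rarely
selected, so the node is itself estimated accurately. Put $D=4C^2/\gamma^2$.

\begin{lemma}\label{lm:main}
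Let $0<\epsilon\le\gamma/(8H)$. There is an integer $K\ge2$ such that the
following holds for every $k\ge1$, with $t_0=k$ and $t_h=K^{t_{h-1}}$. On
$G(\epsilon,k)$, after any iteration, every visited node $p$ of height $h$
satisfies:
\begin{enumerate}
\item[(a)] if $\cnt(p)\ge t_h$, then $|\val(p)-v(p)|\le2h\epsilon$, and
$|\val(p,a)-q(p,a)|\le2h\epsilon$ for every pair $(p,a)$;
\item[(b)] if $\Delta(p,a)>0$, then $\cnt(p,a)\le t_h+D\ln\cnt(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=\lceil2/p_{\min}\rceil$. Choose a positive integer $B$ such that
$|A|\,(1/B+D(\ln N)/N)\le\epsilon/2$ for all $N\ge B$, and set $K=B\beta^d$.
We use induction on $h$. At a leaf, $\val(p)=v(p)$ and there are no pairs. For
$h\ge1$, put $u=\beta^{d\,t_{h-1}}$, so that $t_h\ge Bu$.

\emph{The action estimates are accurate.} Suppose that $\cnt(p)\ge u$. For
each $a\in A(p)$, Lemma~\ref{lm:explore} gives $\cnt(p,a)\ge d\,t_{h-1}\ge k$.
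The frequencies $f_s=\cnt(p\cdot as)/\cnt(p,a)$ are therefore within
$\epsilon P(p,a)(s)$ of $P(p,a)(s)$. In particular $f_s\ge p_{\min}/2$, so
every child has at least $t_{h-1}$ visits and (a) applies to it.
By~\eqref{eq:pair},
\[
\val(p,a)-q(p,a)=\sum_sf_s\big(\val(p\cdot as)-v(p\cdot as)\big)
+\sum_s\big(f_s-P(p,a)(s)\big)\,v(p\cdot as),
\]
and thus
\begin{equation}\label{eq:accurate}
|\val(p,a)-q(p,a)|\le2(h-1)\epsilon+\epsilon=(2h-1)\epsilon\le\gamma/4.
\end{equation}

\emph{Bad actions are rare.} Let $\Delta(p,a)>0$. Once $\cnt(p)\ge u$, the
mean of $a$ is at least $\gamma/2$ below that of an action with zero gap,
by~\eqref{eq:accurate}. So $a$ can then be selected only if its bonus is at
least $\gamma/2$, which means $\cnt(p,a)\le D\ln\cnt(p)$. Considering the most
recent selection of $a$, we obtain at all times
\begin{equation}\label{eq:rare}
\cnt(p,a)\le u+D\ln\cnt(p).
\end{equation}
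This proves (b).

\emph{The node estimate is accurate.} Let $N=\cnt(p)\ge t_h$.
By~\eqref{eq:node}, $\val(p)$ is a weighted mean of $Y(p)$ and the numbers
$\val(p,a)$, all of which are within $2$ of $v(p)$. By~\eqref{eq:rare}, $Y(p)$
and the actions with positive gap have total weight at most
$|A|(u+D\ln N)/N\le\epsilon/2$. The remaining terms are within
$(2h-1)\epsilon$ of $v(p)$, by~\eqref{eq:accurate}. Hence
$|\val(p)-v(p)|\le2h\epsilon$, which completes (a).
\end{proof}

These two lemmas suffice for convergence. For the rates, we relate the bias to
the regret.

\begin{lemma}\label{lm:bias}
Whatever the bonus, $\big|\,v(s_0)-\E[V_n]-\E[L_n]/n\,\big|\le|T|/n$.
\end{lemma}

\begin{proof}
Let an iteration traverse the nodes $p_0,\dots,p_m$ with actions
$a_0,\dots,a_{m-1}$. Put $\xi_i=R(p_i,a_i)+v(p_{i+1})-q(p_i,a_i)$ for $i<m$,
and $\xi_i=0$ otherwise. By telescoping, the payoff at the root equals
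\[
v(s_0)-\sum_{i<m}\Delta(p_i,a_i)+\sum_{i<H}\xi_i+\big(Y(p_m)-v(p_m)\big).
\]
Each $\xi_i$ has mean zero, because $p_{i+1}$ comes from a fresh draw. The
last term lies in $[-1,1]$. It vanishes unless $p_m$ is an inner node visited
for the first time, which happens at most $|T|$ times in a run. Sum over the
$n$ iterations and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcts}]
Take $\epsilon=\gamma/(8H)$. On $G(\epsilon,k)$ and for $n\ge t_H$,
Lemma~\ref{lm:main} shows that the action estimates at the root are accurate
to within $\gamma/4$, and it bounds the counts of all pairs with positive gap.
Thus
\begin{equation}\label{eq:good}
F_n\text{ does not occur}\qquad\text{and}\qquad L_n\le|T||A|\,(t_H+D\ln n).
\end{equation}

For item~1, let $n$ be large and take the largest $k$ with $t_H\le\sqrt n$.
Then $k=\Theta(\ln^{(H)}n)$. By~\eqref{eq:typical}, $G(\epsilon,k)$ fails with
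probability $\delta_n=O((\ln^{(H-1)}n)^{-c})$ for some $c\in(0,1/2]$. So
$\Pr[F_n]\le\delta_n$ and $\E[L_n]/n\le H\delta_n+O(n^{-1/2})$, and
Lemma~\ref{lm:bias} bounds the bias.

For item~2, by~\eqref{eq:typical}, almost surely $G(\epsilon,k)$ holds for
some $k$, and then~\eqref{eq:good} holds for all large $n$. Applying
Lemma~\ref{lm:main}(a) in the same way along a sequence $\epsilon\to0$ gives
$V_n\to v(s_0)$.

For item~3, the event $G(\epsilon,1)$ always holds. So~\eqref{eq:good} gives
$\E[L_n]=O(\ln n)$, and Lemma~\ref{lm:bias} applies.
\end{proof}

\section{Symbolic advice for MCTS}

The following notions are from~\cite{BCR}. An \emph{advice} $\varphi$ is a
logical formula evaluated on paths. For a path $p$ of length less than $H$,
let $\sigma^H_\varphi(p)$ be the set of actions $a$ such that some path of
length $H$ satisfying $\varphi$ begins with $p$ followed by $a$. A
\emph{nondeterministic strategy} $\sigma$ assigns a set of actions to each
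path. A path \emph{follows} $\sigma$ if each of its actions belongs to the set
assigned to the preceding prefix.

\begin{definition}[Assumptions on the selection advice]\label{def:advice}
The advice $\varphi$ is \emph{strongly enforceable} if there is a
nondeterministic strategy $\sigma$ with two properties. A path of length $H$
from $s_0$ satisfies $\varphi$ exactly when it follows $\sigma$, and
$\sigma(p)\ne\emptyset$ for every shorter path $p$ from $s_0$ that follows
$\sigma$.

It meets the \emph{optimality assumption} if some strategy attaining
$\Val^H_M(s_0)$ plays in $\sigma^H_\varphi(p)$ at every path $p$ of length
less than $H$ that it reaches.\footnote{In~\cite{BCR} this is required from
every initial state. We need it only from $s_0$.}
\end{definition}

\begin{lemma}\label{lm:prune}
Let $\varphi$ meet both assumptions, and build $T$ with
$A(p)=\sigma^H_\varphi(p)$. Then $A(p)\ne\emptyset$ at every inner node,
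$v(s_0)=\Val^H_M(s_0)$, and every root action with zero gap belongs to
$\opt^H_M(s_0)$.
\end{lemma}

\begin{proof}
Take $\sigma$ as in Definition~\ref{def:advice}, and let $p$ be an inner node
that follows $\sigma$. If $a\in\sigma(p)$, we can continue from $p$ through
$a$ along $\sigma$ up to length $H$. The resulting path satisfies $\varphi$,
so $a\in A(p)$. Conversely, a path witnessing $a\in A(p)$ follows $\sigma$, so
$a\in\sigma(p)$. By induction from the root, all nodes follow $\sigma$, and
$A(p)=\sigma(p)\ne\emptyset$ at inner nodes.

Restricting the actions cannot increase the value, and an optimal strategy
remains available, so $v(s_0)=\Val^H_M(s_0)$. Any root action with zero gap,
followed by further actions with zero gap, attains this value.
\end{proof}

\subsection{MCTS under symbolic advice}

With a selection advice $\varphi$, the index is maximised over
$\sigma^H_\varphi(p)$. With a simulation advice $\psi$, a simulation returns
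the mean reward of sampled continuations for which the whole path satisfies
$\psi$, or $0$ if it finds none.

\begin{theorem}\label{thm:advice}
Let $\varphi$ be strongly enforceable and meet the optimality assumption, let
$\psi$ be any advice, and let $C>0$. For MCTS under $\varphi$ and $\psi$,
there is $c>0$ such that
\[
\big|\E[V_n]-\Val^H_M(s_0)\big|
+\Pr\Big[\argmax_a\val_n(s_0,a)\not\subseteq\opt^H_M(s_0)\Big]
=O\big((\ln^{(H-1)}n)^{-c}\big).
\]
In particular, the bias tends to zero and \textup{(F)} holds. Almost surely,
$V_n\to\Val^H_M(s_0)$ and failure occurs for only finitely many $n$. If all
transitions are deterministic, \textup{(R)} holds as well.
\end{theorem}

\begin{proof}
Simulations under $\psi$ return numbers in $[0,1]$. The algorithm is therefore
that of Section~\ref{sec:mcts}, run on the tree of Lemma~\ref{lm:prune}. By
that lemma, $v(s_0)=\Val^H_M(s_0)$ and failure implies $F_n$. Apply
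Theorem~\ref{thm:mcts}.
\end{proof}

\section{A case study: the chain with a coin}

Fix $H\ge2$ and put $\eta=1/(4H)$. The MDP $M_H$ has states $x_1,\dots,x_H$,
with $s_0=x_H$, and absorbing states $z_0,\dots,z_H$ and $w$. Its two actions
act as follows:
\[
x_h\xrightarrow{\ \Stop\ }z_h\quad(h\ge1),\qquad
x_h\xrightarrow{\ \Go\ }x_{h-1}\quad(h\ge2),\qquad
x_1\xrightarrow{\ \Go\ }
\begin{cases}
w&\text{with probability }1/2,\\
z_0&\text{with probability }1/2.
\end{cases}
\]
All rewards $R$ are zero. The terminal rewards are $R_T(z_h)=h\eta$,
$R_T(w)=1$ and $R_T(x_h)=0$. Always playing $\Go$ is optimal and yields $1/2$,
so $\Stop$ has gap $1/4$ at the root. The MDP $M_2$ has six states.

We take $\varphi$ and $\psi$ to be always true, so that the hypotheses
of~\cite{BCR} hold. A simulation from $z_h$ then returns exactly $h\eta$. Only
one node ends in $x_h$, and we call it $x_h$ too.

\begin{theorem}\label{thm:lower}
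Let $H\ge2$, $C>0$ and $\alpha=(8HC)^2$. On $M_H$, the bias and the failure
probability are both $\Omega((\ln^{(H-1)}n)^{-\alpha})$. In particular,
\textup{(R)} fails on $M_2$ for every $C>0$.
\end{theorem}

\begin{proof}
Let $\lambda(m)=\lceil\alpha\ln m\rceil+8H^2$. Define $m_H=n$ and
$m_{h-1}=\lambda(m_h)$, so that $m_{H-i}=\alpha\ln^{(i)}n+O(1)$ for
$1\le i\le H$. Let $U$ be the event that the first $m_0$ draws of $(x_1,\Go)$
all equal $z_0$. Then
\[
\Pr[U]=2^{-m_0}=\Omega\big((\ln^{(H-1)}n)^{-\alpha}\big).
\]
We claim that on $U$, throughout the first $n$ iterations,
\begin{equation}\label{eq:trap}
\cnt(x_h,\Go)\le m_{h-1}\qquad(1\le h\le H).
\end{equation}

Suppose that~\eqref{eq:trap} holds after at most $n$ iterations. Then
$\cnt(x_h)\le m_h$ for all $h$, and no selection phase has reached $w$. Every
payoff of $(x_h,\Stop)$ equals $h\eta$. Every payoff of $(x_h,\Go)$ is at most
$(h-1)\eta$, except possibly the results of the simulations at
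$x_1,\dots,x_{h-1}$. There are fewer than $H$ of these, each at most $1$. So
\begin{equation}\label{eq:low}
\val(x_h,\Go)<(h-1)\eta+\eta/2\qquad\text{if }\cnt(x_h,\Go)\ge8H^2.
\end{equation}
If $\cnt(x_h,\Go)=m_{h-1}$, then~\eqref{eq:low} applies, and the bonus of
$\Go$ is at most $C\sqrt{(\ln m_h)/m_{h-1}}\le C/\sqrt\alpha=\eta/2$. Its
index is then less than $h\eta$, hence less than that of $\Stop$, and $\Go$ is
not selected at $x_h$. The next iteration thus preserves~\eqref{eq:trap},
which proves the claim.

On $U$, the root therefore selects $\Stop$ at least $n-1-m_{H-1}$ times, which
exceeds $n/2$ for large $n$. So $L_n\ge n/8$ on $U$, and Lemma~\ref{lm:bias}
gives
\[
\Val^H_{M_H}(s_0)-\E[V_n]\ge\frac{\Pr[U]}8-\frac{|T|}n
=\Omega\big((\ln^{(H-1)}n)^{-\alpha}\big),
\]
since $H\ge2$. For large $n$, Lemma~\ref{lm:explore} shows that both root
actions have been selected at least $8H^2$ times. By~\eqref{eq:low}, $\Stop$
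then has the higher estimate on $U$, so the failure probability is at least
$\Pr[U]$.
\end{proof}

\begin{remark}
The example uses trivial advice, so it also refutes the rate claimed for plain
MCTS in~\cite[Section~3]{BCR}. The step that fails there is the lemma
asserting the drift conditions. In $M_2$, the first $\lambda(m)$ draws of
$(x_1,\Go)$ all equal $z_0$ with probability $\Omega(m^{-\alpha})$. By the
argument above, the first $m$ payoffs of $(s_0,\Go)$ then have mean at most
$1/8+1/m$. The expectation of this mean tends to $1/2$, by
Theorem~\ref{thm:mcts} applied from $x_1$. The drift conditions would give
such a deviation a probability of $e^{-\Omega(m)}$.
\end{remark}

\section{Conclusion and future works}

MCTS under symbolic advice converges, and a counting argument followed by one
induction on the tree is enough to prove it. This confirms the qualitative
conclusion of~\cite{BCR}. The regret is logarithmic on almost every run, but
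it need not be logarithmic in expectation: each level of the tree can
exponentiate the time needed to recover from a few unlucky draws.

We have not determined the best exponent $c$ in Theorem~\ref{thm:advice}. We
also leave open whether some bonus that does not use the budget achieves (R)
on all MDPs.

\appendix

\section{MCTS with a known budget}

Suppose that the number $n\ge3$ of iterations is fixed in advance. Put
\[
\ell=\ln n,\qquad W_h=\big(8\sqrt{|S||A|}\big)^{h-1},\qquad
r_h(j)=W_h\sqrt{\ell/j}.
\]
At a node $p$ of height $h$, replace the bonus of $a$ by $3r_h(\cnt(p,a))$,
and change nothing else. The index is now an upper confidence bound, so the
usual argument for UCB1~\cite{ACF} applies level by level, as
in~\cite[Section~3]{CM}. The constants are chosen for the proof and are not
meant for practical use.

\begin{theorem}\label{thm:budget}
Let $\varphi$ and $\psi$ be as in Theorem~\ref{thm:advice}. With the modified
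bonus, the bias is $O((\ln n)/n)$ and the failure probability is $O(1/n)$.
\end{theorem}

\begin{proof}
We work on the tree of Lemma~\ref{lm:prune}. For each pair, the variables
$\xi_i(p,a)=R(p,a)+v(p\cdot aX_i(p,a))-q(p,a)$ are independent, have mean
zero, and lie in an interval of length $1$. Let $G$ be the event that
$|\sum_{i\le j}\xi_i(p,a)|\le\sqrt{\ell j}$ for all pairs and all $j\le n$. By
Hoeffding's inequality, $G$ fails with probability at most $2|T||A|/n$.

\emph{Confidence bounds.} Put $e(p)=\total(p)-\cnt(p)\,v(p)$ and
$e(p,a)=\total(p,a)-\cnt(p,a)\,q(p,a)$. These vanish at leaves and at
unvisited nodes. Elsewhere, \eqref{eq:pair} and~\eqref{eq:node} give
\begin{align}
e(p,a)&=\sum_{i\le\cnt(p,a)}\xi_i(p,a)+\sum_se(p\cdot as),\label{eq:epair}\\
e(p)&=Y(p)-v(p)+\sum_a\big(e(p,a)-\Delta(p,a)\,\cnt(p,a)\big).\label{eq:enode}
\end{align}
We show by induction on the height $h\ge1$ of $p$ that on $G$, throughout the
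run,
\begin{equation}\label{eq:conf}
|e(p,a)|\le W_h\sqrt{\ell\,\cnt(p,a)}\qquad\text{and}\qquad
|e(p)|\le7W_h\sqrt{|A|\,\ell\,\cnt(p)}.
\end{equation}
For $h=1$, the first bound follows directly from~\eqref{eq:epair}. For $h>1$,
it follows from~\eqref{eq:epair}, the induction hypothesis and the
Cauchy--Schwarz inequality, since $1+7W_{h-1}\sqrt{|S||A|}\le W_h$.

Consequently, an action selected $j\ge1$ times has its mean within $r_h(j)$ of
$q(p,a)$, and its index lies between $q(p,a)+2r_h(j)$ and $q(p,a)+4r_h(j)$. An
action with zero gap always has index at least $v(p)$. So $a$ is selected
again only if $\Delta(p,a)\le4r_h(j)$. As $\sqrt{j+1}\le\sqrt j+1$ and
$\Delta(p,a)\le1$, we have at all times
\begin{equation}\label{eq:gap}
\Delta(p,a)\sqrt{\cnt(p,a)}\le4W_h\sqrt\ell+1\le5W_h\sqrt\ell.
\end{equation}
Now~\eqref{eq:enode} gives $|e(p)|\le1+6W_h\sum_a\sqrt{\ell\,\cnt(p,a)}$, and
Cauchy--Schwarz yields the second bound in~\eqref{eq:conf}.

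\emph{Bias.} By~\eqref{eq:gap}, $L_n\le25|T||A|W_H^2\ell/\gamma$ on $G$.
Outside $G$ we have $L_n\le Hn$. So $\E[L_n]=O(\ln n)$, and
Lemma~\ref{lm:bias} applies.

\emph{Failure.} Assume $G$, and let $b$ be the action most often selected at
the root. It is selected at least $(n-1)/|A|$ times. So for $n$ beyond a
deterministic threshold, $\rho=r_H(\cnt_n(s_0,b)-1)$ is less than $\gamma/6$.
The last selection of $b$ shows that $\Delta(s_0,b)\le4\rho<\gamma$. Hence $b$
has zero gap, and $\val_n(s_0,b)\ge v(s_0)-\rho$.

Let $a$ have gap $\Delta\ge\gamma$, and let $j$ be its count at the last
selection of $b$. Comparing the two indices at that time gives $j\ge1$ and
$v(s_0)-\Delta+2r_H(j)\le v(s_0)+4\rho$. Since $r_H$ is decreasing,
\[
\val_n(s_0,a)\le v(s_0)-\Delta+r_H(j)\le v(s_0)-\Delta/2+2\rho<v(s_0)-\rho.
\]
Thus, for large $n$, failure can occur only outside $G$.
\end{proof}

\end{document}
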